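# Energy Condensation in Krylov Iteration Schemes for Gauss Collocation Integrators

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $Q$-Arnoldi approximation of Maier, Marheineke and Frommer solves the linear systems of an $s$-stage Gauss integrator by a Krylov iteration whose iterates all have the same energy. We determine how this energy is distributed over the frequencies of a linear Poisson system after many time steps, in exact arithmetic and for initial values without a stationary component. Under a non-resonance condition, which is automatic with more than $s$ iterations per step, the modal energies converge for every stopping rule, and with $k$ iterations per step at most $k/2$ frequencies keep any energy. If the iteration is stopped by a residual tolerance that is not too small relative to the gaps between the excited frequencies, then the highest excited frequency collects all of the energy. For the midpoint rule this holds for every step size, with a sharp threshold for the tolerance, and it applies to the mass-spring benchmark on which the scheme was introduced. For $s\ge2$ it holds when the product of step size and highest frequency is below a bound depending only on $s$. With a fixed number $2\le k\le 2s+1$ of iterations, and in the limit of small steps and dense spectra, the final energy distribution is instead a Gauss or Radau quadrature rule of the initial one.

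**Keywords.** Poisson system; Krylov subspace method; Padé approximation; long-time behavior; spectral measure; Gauss quadrature

**AMS-Classification.** 37Mxx; 65F60; 65Lxx; 65Pxx

## 1. Introduction

The subject of this article is the long-time behavior of energy-preserving Krylov time stepping for linear Poisson systems
$$
\dot y=Ay,\qquad A=JQ,\qquad y(0)=y_0\in\mathbb R^d, \tag{1}
$$
where $J^T=-J$ and $Q^T=Q>0$. The matrix $A$ is anti-selfadjoint in the inner product $\langle y,z\rangle_Q=y^TQz$, so the energy $\frac12\|y\|_Q^2$ is invariant. Let $\Pi_\omega$ be the $Q$-orthogonal projector onto $\ker(A^2+\omega^2I)$. We call the numbers $\omega\ge0$ with $\Pi_\omega y_0\ne0$ the *excited frequencies* and denote them by $\omega_1<\dots<\omega_N$. Throughout, $N\ge2$ and $\omega_1>0$; the latter is automatic if $J$ is invertible. We put
$$
\Omega=\omega_N,\qquad \Gamma=\max_j\,(\omega_{j+1}^2-\omega_j^2),\qquad E_j(y)=\|\Pi_{\omega_j}y\|_Q^2/\|y\|_Q^2 .
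$$
Each *modal energy* $E_j$ is conserved by (1). It is also conserved by every Gauss collocation integrator whose linear systems are solved exactly.

Maier, Marheineke and Frommer [12] solve these systems by the *$Q$-Arnoldi approximation*. All its iterates have the correct total energy, so the iteration can be stopped early without any energy drift. For the matrix exponential, the same construction is the short iterative Lanczos propagator of Park and Light [13]. Li and Celledoni [11] studied it for Hamiltonian systems and noted that restarting destroys the additional, modified first integrals of the projected problem. The error over one step or a bounded time interval is well understood, see, e.g., [2, 9, 15]. We are not aware of any result on where the conserved energy eventually goes.

The closest results concern restarted solvers for linear systems. Akaike [1] and Forsythe [5] viewed the restarted conjugate gradient method as a map on spectral measures and studied it through a monotone functional, see also [14]. We borrow this viewpoint. Colbrook, Stepaniants and Townsend [3] recently showed that the spectral weights of that iteration need not converge, even along every second restart, once the restart length is at least four. Time stepping leads to a different map, and we shall see that it converges for every Krylov dimension.

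In this paper, we show that the $Q$-Arnoldi scheme condenses the energy onto a few frequencies, and we identify them. All statements refer to exact arithmetic. Let $h$ be the step size, $s$ the number of stages, and $k_n\ge 2$ the number of iterations in time step $n$.

- However the $k_n$ are chosen, the modal energies converge and at most $\frac12\liminf k_n$ of the limits are positive, provided that each step satisfies $k_n>s$ or $h\Omega\le(k_n-1)\pi$ (Theorem 5).
- For the midpoint rule with any step size, stopping at a residual of $Q$-norm below $\mathrm{tol}$ gives $E_N(y_n)\to1$ whenever $\mathrm{tol}>\frac18h^3\Omega\Gamma\|y_0\|_Q$. The constant $\frac18$ is sharp (Theorem 7). The same holds for every $s$, with another constant, if $h\Omega$ is below a bound that depends only on $s$ (Theorem 8).
- With a fixed $k\le 2s+1$, the limit approaches a Gauss or Radau rule of the initial energy distribution as $h\Omega\to0$ and the scaled spectrum fills $[0,1]$ (Theorem 9).

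In particular, take the chain of 5000 oscillators in [12], with the midpoint rule, the stopping criterion used there and any $h\le0.1$. Then all energy ends in a mode whose initial share is about $1.6\cdot10^{-10}$ (Corollary 10).

The remainder is organized as follows. Section 2 describes one time step in terms of spectral measures. Section 3 proves condensation by means of a Lyapunov function. Sections 4 and 5 identify the limit for residual-based stopping and for a fixed number of iterations. Section 6 applies the results to the mass-spring chain.

## 2. Padé approximations and spectral measures

### 2.1. The stability function

The $s$-stage Gauss integrator has the stability function
$$
\mathcal R_s(z)=\frac{\mathcal D_s(z)}{\mathcal D_s(-z)}=(-1)^s+\sum_{j=1}^s\frac{b_j}{z-\tau_j}=\sum_{j\ge0}a_jz^j,\qquad 
\mathcal D_s(z)=\sum_{j=0}^s\frac{s!\,(2s-j)!}{(2s)!\,j!\,(s-j)!}z^j .
$$
Its poles $\tau_j$ are simple with $\Re\tau_j>0$, and $\mathcal R_s(z)=e^z+O(z^{2s+1})$; see [8, 12]. We set $\beta=\min_j\Re\tau_j$ and $B=\beta^{-1}\sum_j|b_j|$, as well as
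$$
\alpha_k=2a_k\quad(k\text{ even}),\qquad \alpha_k=2(a_k-a_{k+1})\quad(k\text{ odd}).
$$

**Lemma 1.**

(i) *We have $\mathcal R_s(ix)=e^{i\phi_s(x)}$ for real $x$, where $\phi_s$ is odd, $\phi_s'>0$, and $\phi_s(x)<\min\{x,s\pi\}$ for $x>0$.*

(ii) *We have $\alpha_k>0$ for $2\le k\le2s+2$, except that $\alpha_6=0$ for $s=2$. For $s=1$, $\alpha_k>0$ for all $k\ge2$.*

*Proof.* The derivative $\phi_s'(x)=(\mathcal R_s'/\mathcal R_s)(ix)=\sum_j2\Re\tau_j/|ix-\tau_j|^2$ is positive and even, and its integral over $\mathbb R$ is $2\pi s$. The function $1-\mathcal R_s'/\mathcal R_s$ has denominator $\mathcal D_s(z)\mathcal D_s(-z)$, tends to one at infinity and is $O(z^{2s})$ at zero. Hence
$$
\frac{\mathcal R_s'(z)}{\mathcal R_s(z)}=1-\Big(\frac{s!}{(2s)!}\Big)^2\frac{(-1)^sz^{2s}}{\mathcal D_s(z)\mathcal D_s(-z)} .
$$
Thus $\phi_s'(x)<1$ for $x\ne0$, which proves (i).

Integration gives
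$$
\mathcal R_s(z)=e^z-\frac{(-1)^s}{(2s+1)!\binom{2s}{s}}\,(z^{2s+1}+z^{2s+2})+O(z^{2s+3}).
$$
So for $2\le k\le2s+1$, the number $\alpha_k$ is the same as for $e^z$, and it is positive. Moreover, $(2s+1)!\,a_{2s+2}=\frac1{2s+2}-(-1)^s\binom{2s}{s}^{-1}$ vanishes for $s=2$ and is positive otherwise. For $s=1$ we have $a_j=2^{1-j}$, $j\ge1$. ∎

### 2.2. One time step

Applied to $hA$ and $y$, the $Q$-Arnoldi process yields a $Q$-orthonormal basis $V_k$ of $\operatorname{span}\{y,Ay,\dots,A^{k-1}y\}$ and the skew-symmetric matrix $H_k=hV_k^TQAV_k$. The $k$-th iterate and its residual are
$$
y^{[k]}=V_k\mathcal R_s(H_k)e_1\|y\|_Q,\qquad r_k(y)=\mathcal D_s(-hA)y^{[k]}-\mathcal D_s(hA)y .
$$
By [12, Theorem 6], $\|y^{[k]}\|_Q=\|y\|_Q$. We study the time stepping scheme
$$
y_{n+1}=y_n^{[k_n]},\qquad n=0,1,\dots \tag{2}
$$
Since $y^{[1]}=y$, we always take $k_n\ge2$.

Put $\varepsilon=h\Omega$, $\lambda_j=\omega_j^2/\Omega^2$ and $\Sigma=\{\lambda_1,\dots,\lambda_N\}\subset(0,1]$. To a vector $y$ in the span of the excited modes we attach two probability measures. The measure $\nu$ has mass $E_j(y)$ at $\lambda_j$, and the measure $\mu$ has mass $\frac12E_j(y)$ at each of $\pm\sqrt{\lambda_j}$. Their variables are related by $\lambda=x^2$. With $\hat A=A/(i\Omega)$, every polynomial $g$ satisfies
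$$
\|g(\hat A)y\|_Q=\|g\|_\mu\|y\|_Q,\qquad\text{where }\ \|g\|_\mu^2=\int|g|^2d\mu .
$$
We write $\nu_n,\mu_n$ for the measures of $y_n$.

We use the following standard facts [7, 15]. The process breaks down exactly at $k=|\operatorname{supp}\mu|$, and that iterate is exact. For $k\le|\operatorname{supp}\mu|$, let $\chi=\chi_k$ be the monic polynomial of degree $k$ that minimizes $\|\chi\|_\mu$. It is $\mu$-orthogonal to all polynomials of lower degree. Its zeros $\theta_1,\dots,\theta_k$, the *nodes*, are simple, lie in $[-1,1]$ and are symmetric about zero. Finally,
$$
y^{[k]}=p(\hat A)y,
$$
where $p$ is the polynomial of degree less than $k$ that interpolates $f(x)=\mathcal R_s(i\varepsilon x)$ at the nodes.

Writing $k=2m+\delta$ with $\delta\in\{0,1\}$, we have
$$
\chi(x)=x^\delta P(x^2),\qquad P(\lambda)=\prod_{j=1}^m(\lambda-\eta_j),\qquad \eta_j\in(0,1].
$$
In particular, $|\chi|\le1$ on $[-1,1]$. Since $p(-x)=\overline{p(x)}$ for real $x$, there is a real polynomial $W$ with $|p(x)|^2=W(x^2)$. We call it the *multiplier*, because
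$$
E_j(y^{[k]})=W(\lambda_j)E_j(y). \tag{3}
$$
As $|f|=1$ at the nodes, $|p|^2-1=\chi q$ for a real polynomial $q$ of degree at most $k-2$. Square brackets after a function denote divided differences.

**Proposition 2.** *Let $k\ge2$, and let $\mu^+$ be the measure of $y^{[k]}$.*

(i) *For every smooth function $g$ on $[-1,1]$,*
$$
\int g\,d\mu^+-\int g\,d\mu=\int (gq)[\theta_1,\dots,\theta_k,x]\,\chi(x)^2\,d\mu(x). \tag{4}
$$
*In particular, $\|Ay^{[k]}\|_Q\ge\|Ay\|_Q$.*

(ii) *Let $D(x)=\mathcal D_s(i\varepsilon x)$ and $\bar D(x)=\mathcal D_s(-i\varepsilon x)$. Then $\bar Dp-D=\chi u$ with a non-zero polynomial $u$ of degree less than $s$. Moreover, $|p-f|\le B(\varepsilon/\beta)^k|\chi|$ on $[-1,1]$, and*
$$
\|r_k(y)\|_Q\le B\,\mathcal D_s(\varepsilon)\,(\varepsilon/\beta)^k\,\|\chi\|_\mu\|y\|_Q. \tag{5}
$$

*Proof.* By (3), the left-hand side of (4) is $\int gq\chi\,d\mu$. The interpolant of $gq$ at the nodes is orthogonal to $\chi$, and the interpolation error is $(gq)[\theta_1,\dots,\theta_k,x]\chi(x)$. This gives (4). For $g=x^2$, the divided difference is the coefficient of $x^{2k-2}$ in $|p|^2$, which is non-negative.

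The polynomial $\bar Dp-D=\bar D(p-f)$ has degree less than $k+s$ and vanishes at the nodes. It is not zero, because $f$ is not a polynomial. The partial fraction decomposition gives
$$
|f[\theta_1,\dots,\theta_k,x]|\le\sum_j|b_j|\,\varepsilon^k(\Re\tau_j)^{-k-1}\le B(\varepsilon/\beta)^k .
$$
Together with $|\bar D|\le\mathcal D_s(\varepsilon)$ on $[-1,1]$, this proves (ii). ∎

For small steps we need the sign of $W-1$.

**Lemma 3.** *Let $k=2m+\delta\ge2$. There is a function $U(T;T_1,\dots,T_m)$, analytic near the origin and depending only on $s$ and $k$, such that $U(0)=\alpha_k$ and, for small $\varepsilon$ and $\lambda\in[0,1]$,*
$$
W(\lambda)-1=(-1)^{m+1}\varepsilon^{2(m+\delta)}\lambda^\delta P(\lambda)\,U(\varepsilon^2\lambda;\varepsilon^2\eta_1,\dots,\varepsilon^2\eta_m). \tag{6}
$$
*For $(s,k)=(2,6)$, the linear part of $U$ is $(T_1+T_2+T_3-T)/1728$.*

*Proof.* Put $z=i\varepsilon x$, $T=-z^2$, $T_j=\varepsilon^2\eta_j$ and $X(z)=z^\delta\prod_j(z^2+T_j)$. By Hermite's formula, $p=\mathcal R_s-XF$ with
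$$
F(z)=\frac1{2\pi i}\oint_{|\zeta|=\beta/2}\frac{\mathcal R_s(\zeta)\,d\zeta}{X(\zeta)(\zeta-z)}=a_k+a_{k+1}z+a_{k+2}\Big(z^2-\sum_jT_j\Big)+\cdots .
$$
This function is analytic in $(z,T_1,\dots,T_m)$ near the origin. The omitted terms have degree at least three if each $T_j$ is given degree two. Since $\mathcal R_s(z)\mathcal R_s(-z)=1$,
$$
W-1=-X(z)\Big(\mathcal R_s(-z)F(z)+(-1)^\delta\mathcal R_s(z)F(-z)-(-1)^\delta X(z)F(z)F(-z)\Big).
$$
The bracket is even in $z$ for $\delta=0$ and odd for $\delta=1$. It therefore equals $(-z)^\delta U$ with $U$ analytic in $(T;T_1,\dots,T_m)$, and (6) follows. Inserting $\mathcal R_s(z)=1+z+\cdots$ gives $U(0)=\alpha_k$.

For $s=2$ we have $a_6=0$, $a_7=-1/1728$ and $a_8=-1/3456$. For $k=6$, the linear part of $U$ is then $2a_7T-2a_8(T+T_1+T_2+T_3)$, as claimed. ∎

## 3. Condensation for arbitrary stopping rules

We call $k$ *non-resonant* if
$$
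\phi_s(h\Omega)<(k-1)\pi. \tag{7}
$$
By Lemma 1, this holds if $k>s$ or $h\Omega\le(k-1)\pi$. For the midpoint rule it holds for all $k\ge2$ and all $h$.

Some condition of this kind is needed. If $k_n=2$ and $\phi_s(h\|Ay_0\|_Q/\|y_0\|_Q)=\pi$, then $p=-1$ and $y_n=(-1)^ny_0$, however many frequencies are excited.

The quantity $\|Ay_n\|_Q$ is monotone, but its increment also vanishes when the leading coefficient of $p$ does. We therefore construct a different Lyapunov function, which grows whenever $p$ is not constant and the step is not exact.

**Lemma 4.** *Given $s$, $\varepsilon$ and $K$, there are a continuous function $L$ on $[-1,1]$ and a constant $c>0$ such that*
$$
\int L\,d\mu^+-\int L\,d\mu\ge c\,\|\chi\|_\mu^2
$$
*for every measure $\mu$ as above and every step with a non-resonant $k\le K$.*

*Proof.* Consider any $k$ points in $[-1,1]$, repetitions allowed, and the Hermite interpolant $p=\sum_jp_jx^j$ of $f$ at these points. Suppose that $p$ is constant. Since $f'$ has no real zero, the points are distinct, and their phases $\phi_s(\varepsilon\theta_j)$ differ by non-zero multiples of $2\pi$. Then $2\phi_s(\varepsilon)\ge2\pi(k-1)$, contrary to (7). So $p$ is not constant. It depends continuously on the points, and by compactness $\sum_{j\ge1}|p_j|^2\ge c_1>0$ for all non-resonant $k\le K$.

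For $\Lambda\ge2$, to be chosen below, let
$$
L(x)=\int_\Lambda^{2\Lambda}\frac{d\xi}{\xi-x}.
$$
Fix $\xi\in[\Lambda,2\Lambda]$. Both $(q(x)-q(\xi))/(\xi-x)$ and $(\chi(x)-\chi(\xi))/(\xi-x)$ are polynomials in $x$ of degree less than $k$, and hence orthogonal to $\chi$. Therefore
$$
\int\frac{q(x)\chi(x)}{\xi-x}\,d\mu(x)=\frac{q(\xi)}{\chi(\xi)}\int\frac{\chi(x)^2}{\xi-x}\,d\mu(x)=\big(|p(\xi)|^2-1\big)M(\xi),
$$
where $M(\xi)=\chi(\xi)^{-2}\int\chi(x)^2(\xi-x)^{-1}d\mu(x)$. The distance from $\xi$ to any point of $[-1,1]$ lies between $\Lambda/2$ and $3\Lambda$, so
$$
(3\Lambda)^{-2k-1}\|\chi\|_\mu^2\le M(\xi)\le(\Lambda/2)^{-2k-1}\|\chi\|_\mu^2 .
$$
Integrating over $\xi$ yields
$$
\int L\,d\mu^+-\int L\,d\mu\ge\Lambda(3\Lambda)^{-2k-1}\Big(\int_1^2|p(\Lambda\zeta)|^2d\zeta-6^{2k+1}\Big)\|\chi\|_\mu^2 .
$$
By the equivalence of norms on polynomials of degree less than $K$, there is $c_2=c_2(K)>0$ with
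$$
\int_1^2|p(\Lambda\zeta)|^2d\zeta\ge c_2\sum_j|p_j|^2\Lambda^{2j}\ge c_1c_2\Lambda^2 .
$$
It remains to choose $\Lambda$ with $c_1c_2\Lambda^2\ge6^{2K+1}+1$. ∎

Let $\chi^{(n)}$ be the node polynomial of time step $n$. We say that $\omega_j$ *survives* if $E_j(y_n)$ has a positive limit.

**Theorem 5.** *Let the numbers $2\le k_n\le K$ in (2) be chosen in any way such that each is non-resonant or ends the $Q$-Arnoldi process by a breakdown. Then the following hold, with a constant $C$ that depends only on $s$, $h\Omega$ and $K$.*

(i) *We have $\sum_n\|\chi^{(n)}\|_{\mu_n}^2\le C$.*

(ii) *All modal energies $E_j(y_n)$ converge, and at most $\frac12\liminf_nk_n$ frequencies survive.*

(iii) *Let $0<\zeta<1$. In all but at most $C\zeta^{-K-1}$ time steps, the modes for which $\lambda_j$ has distance at least $\zeta$ from every squared node carry together at most the fraction $\zeta$ of the energy.*

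*Proof.* A step that ends in a breakdown has $\|\chi\|_\mu=0$ and leaves $\mu$ unchanged. Summing the inequality of Lemma 4 over the other steps gives (i).

For (ii), take a polynomial $g$ with $\int g\,d\mu=E_j(y)$ for all $y$. The divided difference in (4) is bounded uniformly in the nodes, so (i) implies $\sum_n|E_j(y_{n+1})-E_j(y_n)|<\infty$. Thus $\mu_n$ converges to a measure $\mu_\infty$.

Choose a subsequence on which $k_n$ equals $\liminf k_n$ and $\chi^{(n)}$ converges. The limit is a monic polynomial of that degree. By (i), it vanishes on the support of $\mu_\infty$, which contains two points for each surviving frequency. This proves (ii).

Finally, $\chi(x)^2=\prod_{l=1}^k|x^2-\theta_l^2|$. The energy fraction in (iii) is therefore at most $\zeta^{-K}\|\chi^{(n)}\|_{\mu_n}^2$, and (iii) follows from (i). ∎

One can always take $K=2N$, so (ii) needs no bound on the number of iterations. For a given $K$, parts (i) and (iii) are independent of the dimension.

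The convergence proof uses neither the symmetry of $\mu$ nor the rationality of $f$. It therefore also covers the propagator of [13] for a Hermitian matrix with spectral diameter $\mathcal L$. If $k$ iterations are used and $h\mathcal L<2\pi(k-1)$, the populations of the eigenspaces converge, and at most $k$ of the limits are positive.

## 4. Residual-based stopping

We now fix a norm $\|\cdot\|$ on $\mathbb R^d$ and a tolerance $\mathrm{tol}>0$, and we consider the rule
$$
k_n=\min\{k\ge2:\ \|r_k(y_n)\|<\mathrm{tol}\}. \tag{8}
$$
In [12], the norm is the Euclidean one and $\mathrm{tol}=h^{2s}$.

### 4.1. The limiting iteration count

Assume $\phi_s(h\Omega)<\pi$, so that Theorem 5 applies. Let $\ell_1<\dots<\ell_m$ be the points of $\Sigma$ that belong to the surviving frequencies. Let $W_*$ be the multiplier for the $2m$ nodes $\pm\sqrt{\ell_j}$, and let $y_*$ be an accumulation point of $(y_n)$. The measures of $y_*$ are the limits $\mu_\infty$ and $\nu_\infty$.

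**Proposition 6.** *Let $\phi_s(h\Omega)<\pi$, and let $k_n$ be given by (8).*

(i) *For all large $n$ we have $k_n=2m$, and $r_{k_n}(y_n)\to0$.*

(ii) *If none of the multipliers $W_n$ of the time steps vanishes at a point of $\Sigma$, then $W_*\le1$ on $\Sigma$.*

(iii) *If $m\ge2$, then $\|r_{2m-1}(y_*)\|\ge\mathrm{tol}$.*

*Proof.* Theorem 5 gives $k_n\ge2m$ for large $n$. Let $\chi_*(x)=\prod_j(x^2-\ell_j)$. By minimality, the node polynomial of degree $2m$ for $\mu_n$ has norm at most $\|\chi_*\|_{\mu_n}$, which tends to zero. Hence $r_{2m}(y_n)\to0$ by (5), and (i) follows.

Every accumulation point of $\chi^{(n)}$ is monic of degree $2m$ and vanishes on $\operatorname{supp}\mu_\infty$. Thus $\chi^{(n)}\to\chi_*$ and $W_n\to W_*$. Under the assumption of (ii), all $E_j(y_n)$ are positive. They are also bounded, so (3) excludes $W_*(\lambda_j)>1$.

For (iii), the iterate of index $2m-1$ is rejected for all large $n$. Its residual is continuous at $y_*$, because the process started at $y_*$ does not break down before index $2m$. ∎

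Parts (ii) and (iii) work against each other. We shall see that (ii) forces two survivors to be neighbors in $\Sigma$ unless $m=1$, whereas (iii) forbids survivors that are close together.

### 4.2. The midpoint rule

**Theorem 7.** *Let $s=1$ and $h>0$, and let $k_n$ be given by (8). Assume one of the following.*

(a) *The norm in (8) is $\|\cdot\|_Q$, and $\mathrm{tol}>\frac18h^3\Omega\Gamma\|y_0\|_Q$.*

(b) *$A$ is invertible, $\|z\|^2\le\kappa_0\|z\|_Q^2+\kappa_1\|A^{-1}z\|_Q^2$ for all $z$ with constants $\kappa_0,\kappa_1\ge0$, and $\mathrm{tol}>\frac18h^3\Gamma(\kappa_0\Omega^2+4\kappa_1)^{1/2}\|y_0\|_Q$.*

*Then $E_N(y_n)\to1$, and $k_n=2$ for all large $n$. The constant $\frac18$ in (a) cannot be replaced by a smaller one.*

*Proof.* We use the variable $v=\varepsilon^2\lambda/4=(h\omega/2)^2$, also for the measures $\nu$. For a step with $k$ iterations and $\delta=k\bmod2$, let $\rho(v)$ be the multiple of $P$ with $\rho(-1)=1$.

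With $z=i\varepsilon x$, the polynomial $(1-\frac z2)p-(1+\frac z2)$ has degree at most $k$, vanishes at the nodes and equals $-2$ at $z=2$. It is therefore $-2(z/2)^\delta\rho(v)$. This gives
$$
r_k(y)=-2\big(\tfrac h2A\big)^\delta\rho\big(-\tfrac{h^2}4A^2\big)y,\qquad 
W=\begin{cases}\dfrac{(1-2\rho)^2+v}{1+v},&\delta=0,\\[3mm]\dfrac{1+v(1-2\rho)^2}{1+v},&\delta=1.\end{cases} \tag{9}
$$
In both cases $W>0$ on $\Sigma$, and $W\le1$ implies $\rho\ge0$ there.

Let $v_j=\varepsilon^2\ell_j/4$. By Proposition 6(ii),
$$
\prod_{j=1}^m(v_j-v)\ge0\quad\text{at every excited frequency.}
$$
If $m=1$, this says $\ell_1=1$, and the assertion follows with Proposition 6(i).

Suppose that $m\ge2$. The product is negative on $(v_1,v_2)$, so $\ell_1$ and $\ell_2$ are neighbors in $\Sigma$. Hence $\Delta:=v_2-v_1\le h^2\Gamma/4$.

From now on, let $\rho$ be the polynomial of degree $m-1$ that belongs to $r_*=r_{2m-1}(y_*)$. It satisfies $\int\rho g\,v\,d\nu_\infty=0$ for $\deg g\le m-2$. Any $\tilde\rho$ of degree at most $m-1$ with $\tilde\rho(-1)=1$ has the form $\rho+(1+v)g$ with such a $g$. Consequently,
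$$
\int\frac{v}{1+v}\,\rho^2\,d\nu_\infty\le\int\frac{v}{1+v}\,\tilde\rho^2\,d\nu_\infty. \tag{10}
$$
(This is the known optimality property of Widlund's method [4, 16].) We take
$$
\tilde\rho(v)=\frac{c-v}{1+c}\prod_{j=3}^m\frac{v_j-v}{1+v_j},\qquad c\in[v_1,v_2].
$$
This polynomial vanishes at $v_3,\dots,v_m$, and $|\tilde\rho(v)|\le|c-v|$ at $v_1$ and $v_2$.

First let $c=(v_1+v_2)/2$. On the support of $\nu_\infty$ we have $v\le\bar v:=\varepsilon^2/4$, so (10) yields
$$
\int v\rho^2\,d\nu_\infty\le(1+\bar v)\,\frac{\bar v}{1+\bar v}\,\frac{\Delta^2}4=\frac{\bar v\Delta^2}4 .
$$
By (9), this means
$$
\|r_*\|_Q\le\sqrt{\bar v}\,\Delta\,\|y_0\|_Q\le\tfrac18h^3\Omega\Gamma\|y_0\|_Q .
$$

Next let $c=v_2$. The right-hand side of (10) is then at most $\frac{v_1}{1+v_1}\Delta^2$, and the left-hand side is at least $\frac{v_1}{1+v_1}\int\rho^2d\nu_\infty$. If $A$ is invertible, (9) gives
$$
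\|A^{-1}r_*\|_Q\le h\Delta\|y_0\|_Q\le\tfrac14h^3\Gamma\|y_0\|_Q .
$$
Under (a) or (b), these bounds imply $\|r_*\|<\mathrm{tol}$, contrary to Proposition 6(iii). Thus $m=1$.

For sharpness, take $N=2$ and $E_1(y_0)=E_2(y_0)=\frac12$. Put $v_j=(h\omega_j/2)^2$ and $\Delta=h^2\Gamma/4$. From (9),
$$
\frac{\|r_2(y_0)\|_Q}{\|y_0\|_Q}=\frac{\Delta}{1+\frac12(v_1+v_2)},\qquad 
\frac{\|r_3(y_0)\|_Q}{\|y_0\|_Q}=\frac{\Delta}{1+\frac{v_1^2+v_2^2}{v_1+v_2}}\Big(\frac{2v_1v_2}{v_1+v_2}\Big)^{1/2}.
$$
As $h\Omega\to0$ and $\omega_1/\omega_2\to1$, the second quantity is asymptotic to $\frac18h^3\Omega\Gamma$, and the first is larger. For any smaller constant in (a), there are thus admissible data for which both iterates are rejected. Every step is then exact, with $k_n=4$, and the modal energies never change. ∎

### 4.3. Gauss integrators of arbitrary order

For $s\ge2$, Lemma 3 cannot be applied right away. Its range of validity depends on $k$, the iteration count is unbounded as $\mathrm{tol}\to0$, and $\alpha_k$ need not be positive for large $k$. We first use the rational structure of $\mathcal R_s$ to bound the *limiting* iteration count by $2s+2$.

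**Theorem 8.** *For every $s$ there are constants $\varepsilon_s,C_s>0$, depending only on $s$, with the following property. Let $k_n$ be given by (8) with the norm $\|\cdot\|_Q$, and assume*
$$
h\Omega\le\varepsilon_s,\qquad \mathrm{tol}>C_sh^3\Omega\Gamma\|y_0\|_Q .
$$
*Then $E_N(y_n)\to1$, and $k_n=2$ for all large $n$.*

*Proof.* Put $C_s=B\,\mathcal D_s(\beta)/(2\beta^3)$. Choose $\varepsilon_s<\min\{\pi,\beta\}$ with $B(\varepsilon_s/\beta)^2<1$; we decrease it once more in Step 3. By Proposition 2(ii), $|p-f|<1$ on $[-1,1]$ for every $k\ge2$, so no multiplier vanishes on $\Sigma$. Hence all parts of Proposition 6 apply.

*Step 1: no two survivors are neighbors in $\Sigma$.* Suppose that $\ell_j$ and $\ell_{j+1}$ are neighbors. The monic polynomial
$$
x\Big(x^2-\frac{\ell_j+\ell_{j+1}}2\Big)\prod_{l\ne j,j+1}(x^2-\ell_l)
$$
has degree $2m-1\ge3$, and its modulus on $\operatorname{supp}\mu_\infty$ is at most $\Gamma/(2\Omega^2)$. By the minimality of $\chi_{2m-1}$ and (5),
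$$
\|r_{2m-1}(y_*)\|_Q\le C_sh^3\Omega\Gamma\|y_0\|_Q<\mathrm{tol},
$$
contrary to Proposition 6(iii). We can therefore choose points $\zeta_j\in\Sigma\cap(\ell_j,\ell_{j+1})$ for $j=1,\dots,m-1$.

*Step 2: $m\le s+1$.* For the nodes $\pm\sqrt{\ell_j}$, Proposition 2(ii) gives $\bar Dp=D+\chi_*u$. For real $x$ it follows that
$$
|D|^2(W_*-1)=2\chi_*S+\chi_*^2|u|^2,\qquad S=\Re(u\bar D). \tag{11}
$$
The real polynomial $S$ has degree at most $2s-1$ in $x$. Since $\chi_*$ is even, $u(-x)=\overline{u(x)}$, so $S$ is even. It is thus a polynomial in $\lambda$ of degree at most $s-1$.

Moreover, $S\ne0$. Otherwise $u\bar D=-\bar uD$, where $\bar u$ has the conjugate coefficients. As $D$ and $\bar D$ are coprime, $D$ would divide $u$. This is impossible, since $u\ne0$ and $\deg u<s$.

By (11) and Proposition 6(ii), $\chi_*S\le0$ at $\lambda=\zeta_1,\dots,\zeta_{m-1}$, where $\chi_*$ alternates strictly in sign. Hence all terms of the divided difference
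$$
S[\zeta_1,\dots,\zeta_{m-1}]=\sum_j\frac{S(\zeta_j)}{\prod_{l\ne j}(\zeta_j-\zeta_l)}
$$
have the same sign or vanish. If $m\ge s+2$, this divided difference is zero, because its order exceeds $s-1$. Then $S$ has $m-1>s-1$ zeros, a contradiction.

*Step 3: $m=1$ and $\ell_1=1$.* Only the finitely many indices $k=2m\le2s+2$ remain. We decrease $\varepsilon_s$ so that (6) holds for all of them, with $U>0$ whenever $\alpha_k>0$.

By Lemma 1(ii), the only other case is $(s,k)=(2,6)$. There, for $0\le T\le T_2$ and $0<T_1\le T_2\le T_3$, Lemma 3 gives $U\ge T_3/1728-O(T_3^2)$. This is positive once $\varepsilon_2$ is small enough.

If $m\ge2$, we have $(-1)^{m+1}P(\zeta_1)>0$, since $\ell_1<\zeta_1<\ell_2$. In all cases (6) then gives $W_*(\zeta_1)>1$, contrary to Proposition 6(ii). Thus $m=1$. Now (6) shows that $W_*>1$ on $(\ell_1,1]$, and therefore $\ell_1=1$. ∎

Under the assumptions of Theorems 7 and 8, none of the usual diagnostics signals a problem. The energy is exact, the residuals tend to zero, and the cost falls to two iterations per step. The solver achieves this by removing every frequency but one.

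## 5. A fixed number of iterations

If $k_n=k$ is fixed, Proposition 6(iii) is no longer available, and other limits occur. They are extremal measures of a moment problem, that is, principal representations in the sense of Markov and Krein [10]. The pairing in part (i) below is Gale's evenness condition [6].

**Theorem 9.** *Let $k=2m+\delta\ge2$ satisfy $\alpha_k>0$, which holds if $k\le2s+1$ or $s=1$, and put $\sigma=(-1)^{m+1}$. There are constants $\varepsilon_0,C>0$, depending only on $s$ and $k$, such that the following hold for $k_n=k$, $N>m$ and $h\Omega\le\varepsilon_0$.*

(i) *There is a monic polynomial $P_*$ of degree $m$, with zeros in $[-1,2]$, such that $\sigma P_*\le0$ on $\Sigma$ and $P_*=0$ on $\operatorname{supp}\nu_\infty$. If exactly $m$ frequencies survive, they consist of $\lfloor m/2\rfloor$ pairs of neighbors and, for odd $m$, the highest frequency.*

(ii) *For all $n$ and all $j<m$, we have $\big|\int\lambda^jd\nu_n-\int\lambda^jd\nu_0\big|\le C(h\Omega)^2$.*

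(iii) *Consider a sequence of problems in which $h\Omega$, $\omega_1/\Omega$ and $\Gamma/\Omega^2$ tend to zero, and $\nu_0$ tends weakly to a measure $\nu$ with infinite support. For even $m$, $\nu_\infty$ tends weakly to the Gauss rule of $\nu$ with $m/2$ nodes. For odd $m$, it tends to the Radau rule of $\nu$ with $(m+1)/2$ nodes, one of them fixed at $\lambda=1$.*

*Proof.* For small $\varepsilon$, Theorem 5 applies and all multipliers are positive on $[0,1]$. Put $\hat\varepsilon=\varepsilon^{2(m+\delta)}$, and let $P_n$ be the polynomial $P$ of step $n$.

(i) By (6),
$$
g_n:=\lambda^{-\delta}\log W_n=\sigma\hat\varepsilon P_n\cdot\big(\alpha_k+O(\varepsilon^2)\big),
$$
where the $O$-term is uniform in $n$ in the norm of $C^{m+1}[0,1]$. Thus the $g_n$ are bounded in $C^{m+1}[0,1]$, and $\sigma g_n^{(m)}\ge\frac12m!\,\alpha_k\hat\varepsilon$ for small $\varepsilon$. A subsequence of the averages $G_n=\frac1n\sum_{l<n}g_l$ therefore converges in $C^m[0,1]$ to a function $G$ with $\sigma G^{(m)}>0$. By (3),
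$$
E_j(y_n)=\exp\big(n\lambda_j^\delta G_n(\lambda_j)\big)E_j(y_0).
$$
Hence $G\le0$ on $\Sigma$, with equality at the surviving points.

By Rolle's theorem, $G$ has at most $m$ zeros in $[0,1]$, counted with multiplicity. Let $Z$ be the monic polynomial with these zeros. Then $G/Z$ is continuous and has constant sign on $[0,1]$. If $\deg Z=m$, then $G/Z$ is a divided difference of $G$ of order $m$. Its sign is $\sigma$, and we take $P_*=Z$. If $\deg Z<m$, one of the polynomials
$$
Z(\lambda)(\lambda+1)^{m-\deg Z},\qquad Z(\lambda)(\lambda+1)^{m-\deg Z-1}(\lambda-2)
$$
has the required sign on $\Sigma$.

If there are $m$ surviving points $\ell_1<\dots<\ell_m$, then $P_*=\prod_j(\lambda-\ell_j)$. In this case $\sigma P_*>0$ on $(\ell_1,\ell_2),(\ell_3,\ell_4),\dots$, and also on $(\ell_m,\infty)$ if $m$ is odd. These intervals contain no point of $\Sigma$, which gives the pairing.

(ii) The polynomial $P_n$ is orthogonal to lower degrees with respect to $\lambda^\delta d\nu_n$. As in (4), we obtain from (6)
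$$
\int\lambda^jd\nu_{n+1}-\int\lambda^jd\nu_n=\sigma\hat\varepsilon\int(\lambda^jU)[\eta_1,\dots,\eta_m,\lambda]\,\lambda^\delta P_n^2\,d\nu_n ,
$$
with $U$ regarded as a function of $\lambda$. The divided difference is $\alpha_k+O(\varepsilon^2)$ for $j=m$ and $O(\varepsilon^2)$ for $j<m$. Since the $m$-th moment stays in $[0,1]$, the case $j=m$ gives, for small $\varepsilon$,
$$
\hat\varepsilon\sum_n\|\chi^{(n)}\|_{\mu_n}^2\le2/\alpha_k. \tag{12}
$$
Summation in the cases $j<m$ now proves (ii).

(iii) Pass to a subsequence along which $\nu_\infty\to\bar\nu$ and $P_*\to\bar P$. Then $\sigma\bar P\le0$ on $[0,1]$ and $\int\bar P\,d\bar\nu=0$.

Let $\nu_G$ be the quadrature rule in the assertion. It is a probability measure on $[0,1]$, and it is exact for $\nu$ up to degree $m-1$; see [7]. By (ii), $\nu_G$ and $\bar\nu$ have the same moments up to that order. Let $P_G$ be the monic polynomial of degree $m$ with a double zero at each free node and, for odd $m$, a simple zero at $1$. Then $\sigma P_G\le0$ on $[0,1]$, and
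$$
0\le-\sigma\int P_G\,d\bar\nu=\sigma\int\lambda^m\,d(\nu_G-\bar\nu)=\sigma\int\bar P\,d\nu_G\le0 .
$$
So $\bar\nu$ is supported on the at most $m$ nodes of $\nu_G$. The common moments determine the weights, and $\bar\nu=\nu_G$. ∎

The proof also identifies the time scale. By (6), a modal energy needs at least of the order of $(h\Omega)^{-2\lceil k/2\rceil}$ steps to change by a fixed factor. By (12), the constant in Theorem 5(iii) is of the same order. Concentration in narrow frequency windows thus sets in on this scale, whatever the dimension.

## 6. Results for a mass-spring chain

The linear benchmark of [12, Section 4] is a chain of $N=5000$ masses $\frac12$ with spring coefficients $124$. With positions $\mathsf q$ and momenta $\mathsf p$, it reads
$$
\dot{\mathsf q}=2\mathsf p,\qquad\dot{\mathsf p}=-\mathsf K\mathsf q,\qquad\|y\|_Q^2=\mathsf q^T\mathsf K\mathsf q+2\|\mathsf p\|_2^2 .
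$$
Here $\mathsf K/124$ is the tridiagonal matrix with stencil $(-1,2,-1)$, except that its first diagonal entry is $1$. The initial value is $\mathsf q=e_1$, $\mathsf p=0$.

The eigenvectors of $\mathsf K$ have the entries $\cos((l-\frac12)\vartheta_j)$, $l=1,\dots,N$, where $\vartheta_j=\frac{(2j-1)\pi}{2N+1}$. This gives
$$
\omega_j^2=992\sin^2\frac{\vartheta_j}2,\qquad E_j(y_0)=\frac4{2N+1}\sin^2\vartheta_j. \tag{13}
$$
All modes are excited, and $E_N(y_0)\approx1.6\cdot10^{-10}$.

**Corollary 10.** *Integrate this chain by the midpoint rule with any step size $0<h\le0.1$. In each time step, stop the $Q$-Arnoldi iteration at the first iterate whose residual has Euclidean norm less than $h^2$. Then, in exact arithmetic, $E_N(y_n)\to1$.*

*Proof.* We have $\|Q\|_2<496$ and $\|Ay_0\|_Q=248$. Since $r_1(y)=-hAy$ and $\|Ay_n\|_Q$ does not decrease, $\|r_1(y_n)\|_2\ge248h/\sqrt{496}>h^2$. So the first iterate is never accepted, and the stopping rule is (8).

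For $z=(\mathsf q,\mathsf p)$, we have $A^{-1}z=(-\mathsf K^{-1}\mathsf p,\frac12\mathsf q)$. Hence $\|A^{-1}z\|_Q^2\ge\frac12\|\mathsf q\|_2^2$, and
$$
\|z\|_2^2\le\tfrac12\|z\|_Q^2+2\|A^{-1}z\|_Q^2 .
$$
By (13), $\Omega^2<992$ and $\Gamma\le992\sin\frac{\pi}{10001}<0.3117$. Moreover, $\|y_0\|_Q=\sqrt{124}$. The threshold in Theorem 7(b) is therefore less than
$$
\tfrac18\cdot0.3117\cdot\sqrt{504}\cdot\sqrt{124}\;h^3<9.75\,h^3<h^2 .\qquad∎
$$

The corollary concerns $n\to\infty$ at fixed $h$. It is compatible with the second-order convergence on the time interval $[0,1]$ that is reported in [12].

For a fixed number of iterations, the outcome is different. As $N\to\infty$, (13) shows that $\nu_0$ tends to the measure $\frac8\pi\sqrt{\lambda(1-\lambda)}\,d\lambda$, which has mean $\frac12$ and variance $\frac1{16}$. For the midpoint rule, Theorem 9(iii) gives the following final states in the limit $N\to\infty$, $h\to0$.

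| Iterations per step | Squared frequencies $\omega^2$ | Shares of the energy |
|---|---|---|
| 2 or 3 | $992$ | $1$ |
| 4 or 5 | $496$ | $1$ |
| 6 or 7 | $372,\ 992$ | $\frac45,\ \frac15$ |
| 8 or 9 | $248,\ 744$ | $\frac12,\ \frac12$ |

## 7. Conclusion

We have shown that early termination of the $Q$-Arnoldi iteration conserves the total energy of a linear Poisson system but redistributes it systematically. In the non-resonant case, the modal energies converge under every stopping rule, and the number of surviving frequencies is at most half the limiting iteration count. A residual tolerance above the threshold set by the spectral gaps sends all energy to the highest excited frequency. This holds for all step sizes with the midpoint rule, and for small $h\Omega$ with every Gauss integrator. Long simulations of spectra or of energy exchange should therefore monitor a second invariant. The quantity $\|JQy_n\|_Q$ is a natural choice, since it is inexpensive and its drift is monotone.

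We have not determined how many steps the residual-based scheme needs to reach its final state, nor its limit for $s\ge2$ and large $h\Omega$. The influence of rounding errors also remains open.

## References

[1] H. Akaike, *On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method*, Annals of the Institute of Statistical Mathematics, 11 (1959), pp. 1–16.

[2] M. A. Botchev and L. A. Knizhnerman, *ART: adaptive residual-time restarting for Krylov subspace matrix exponential evaluations*, Journal of Computational and Applied Mathematics, 364 (2020), p. 112311.

[3] M. J. Colbrook, G. Stepaniants, and A. Townsend, *A complete resolution of Forsythe's conjecture: consequences for restarted Krylov methods and discrete dynamics*, preprint arXiv:2609.04659, 2026.

[4] S. C. Eisenstat, *A note on the generalized conjugate gradient method*, SIAM Journal on Numerical Analysis, 20 (1983), pp. 358–361.

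[5] G. E. Forsythe, *On the asymptotic directions of the $s$-dimensional optimum gradient method*, Numerische Mathematik, 11 (1968), pp. 57–76.

[6] D. Gale, *Neighborly and cyclic polytopes*, in Convexity, Proceedings of Symposia in Pure Mathematics 7, AMS, 1963, pp. 225–232.

[7] G. H. Golub and G. Meurant, *Matrices, Moments and Quadrature with Applications*, Princeton University Press, 2010.

[8] E. Hairer and G. Wanner, *Solving Ordinary Differential Equations II. Stiff and Differential-Algebraic Problems*, Springer, 1996.

[9] M. Hochbruck and C. Lubich, *On Krylov subspace approximations to the matrix exponential operator*, SIAM Journal on Numerical Analysis, 34 (1997), pp. 1911–1925.

[10] S. Karlin and W. J. Studden, *Tchebycheff Systems: With Applications in Analysis and Statistics*, Interscience, 1966.

[11] L. Li and E. Celledoni, *Krylov projection methods for linear Hamiltonian systems*, Numerical Algorithms, 81 (2019), pp. 1361–1378; preprint arXiv:1808.06674.

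[12] S. Maier, N. Marheineke, and A. Frommer, *Energy-preserving iteration schemes for Gauss collocation integrators*, preprint arXiv:2504.10211, 2025.

[13] T. J. Park and J. C. Light, *Unitary quantum time evolution by iterative Lanczos reduction*, Journal of Chemical Physics, 85 (1986), pp. 5870–5876.

[14] L. Pronzato, H. P. Wynn, and A. Zhigljavsky, *A dynamical-system analysis of the optimum $s$-gradient algorithm*, in Optimal Design and Related Areas in Optimization and Statistics, Springer, 2009, pp. 39–80.

[15] Y. Saad, *Analysis of some Krylov subspace approximations to the matrix exponential operator*, SIAM Journal on Numerical Analysis, 29 (1992), pp. 209–228.

[16] O. Widlund, *A Lanczos method for a class of nonsymmetric systems of linear equations*, SIAM Journal on Numerical Analysis, 15 (1978), pp. 801–812.
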